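# Hiding Edges of a Binary Cavender–Farris Tree Requires Exponentially Many Rate Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Steel, Székely and Hendy showed that, when sites evolve under the two-state Cavender–Farris model at rates drawn from an unknown distribution, every tree can produce the same "sequence spectrum" of expected pattern frequencies. We ask how many distinct rates this requires. Call an edge of a binary tree on $n$ leaves *hidden* if some binary tree lacking that edge produces the same spectrum, using any positive edge lengths and any rate distribution. We prove that hiding $h\ge1$ edges requires at least $cn2^{ch}$ rate classes, for an absolute constant $c>0$, whatever the positive edge lengths. Conversely, any $h$ internal edges can be hidden with suitable edge lengths and $n8^h$ classes. For all binary trees on $n\ge5$ leaves to share one spectrum, the number of classes needed lies between $2^{\lfloor n/2\rfloor-2}$ and $2^{n-2}+1$. It is of exact order $2^n$ if, as in the original construction, the length of an edge depends only on its split. The bound for hidden edges rests on a new theorem about paths in a tree whose lengths have distinct subset sums.

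## INTRODUCTION

A method for reconstructing evolutionary trees can succeed only if different trees predict different data. Whether they do depends on how much freedom the model is given. One freedom that is hard to deny is that some sequence sites evolve faster than others. It is commonly accommodated by dividing the sites among finitely many *rate classes* (Yang, 1994).

Steel, Székely and Hendy (1994) examined the two extremes of this freedom for the Cavender–Farris model. If the only possible rates are zero and one unknown value, then the sequence spectrum determines the tree. If the rate distribution is arbitrary, then all trees on $n$ leaves can have the same spectrum. The distributions in their construction have finite support, but they come from polynomials of enormous degree. This leaves open whether a modest number of classes could do the same damage.

Later positive results are mainly of three types.

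- Some concern special rate distributions. A single-rate Cavender–Farris process on a binary tree cannot be mimicked by variable rates on another binary tree (Matsen, Mossel and Steel, 2008), and the four-state reversible model with gamma rates is identifiable (Allman, Ané and Rhodes, 2008).
- Some concern generic parameters (Allman and Rhodes, 2006). Rhodes and Sullivant (2012) proved generic identifiability for mixtures of fewer than $\kappa^{\lceil n/4\rceil-1}$ general $\kappa$-state Markov processes on a binary tree. Such theorems exclude a set of measure zero, and models in which the classes differ only in rate themselves form such a set.
- Some restrict the edge lengths. Mossel and Roch (2013) identify sufficiently large trees whose edge lengths lie in a fixed interval, given a bound on the mass of the rate distribution near zero.

In the other direction, two classes can already confuse trees if each class has its own unrelated edge lengths (Matsen and Steel, 2007; Štefankovič and Vigoda, 2007).

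In this paper we find, up to a constant factor in the exponent, how many rate classes are needed to destroy a given amount of information about a binary tree. Theorem 3(1) shows that a spectrum generated with $k$ classes can leave $h\ge1$ edges in doubt only if $k\ge cn2^{ch}$. This holds at every parameter value, and the competing binary trees may use arbitrary, even continuous, rate distributions. Theorem 3(2) shows that $n8^h$ classes suffice, with suitable edge lengths, for any prescribed $h$ internal edges. Theorem 3(3) gives explicit exponential bounds when all binary trees share a spectrum. In particular, the nonuniqueness theorem of Steel *et al.* has no version with polynomially many classes.

The link between topology and rates is combinatorial. By a *weighted tree* we mean an unrooted binary tree $T$ with leaves $1,\dots,n$, where $n\ge4$, and a length $\ell_e>0$ on each edge $e$. We identify an edge with its *split*, the bipartition of the leaves that it induces. An *even set* is a set of leaves of even size. For an even set $X$, let $P(T,X)$ consist of the edges having an odd number of members of $X$ on each side, and put
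$$\ell(X)=\sum_{e\in P(T,X)}\ell_e .$$
If $X$ is a pair, then $P(T,X)$ is the path joining it. Following Steel *et al.*, we call weighted trees $T,T'$, with length functions $\ell,\ell'$, *ordered equivalently* if $\ell(X)-\ell(Y)$ and $\ell'(X)-\ell'(Y)$ always have the same sign (positive, negative or zero).

The following result says that disagreement between such trees forces $\ell$ to take exponentially many values. It is proved in the Appendix.

**Theorem 1.** *Let $T$ be a weighted tree and $\mathcal R$ a collection of weighted trees, each ordered equivalently with $T$. Suppose exactly $h\ge1$ edges of $T$ are missing from at least one member of $\mathcal R$. Then there are pairs of leaves $Z_1,\dots,Z_m,F_1,\dots,F_r$, whose paths in $T$ are edge-disjoint, with*
$$m\ge h/84,\qquad r\ge n/4-15h,$$
*such that:*

*(i) $P(T',F_j)=P(T,F_j)$, as sets of splits, for every $j$ and every $T'\in\mathcal R$;*

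*(ii) if two unions of these pairs have the same value of $\ell$, then they contain the same pairs $Z_i$.*

## SPECTRA OF SITES

In the Cavender–Farris model a site assigns a color $\pm1$ to each vertex of a weighted tree. A root vertex receives a uniformly random color. For a site of rate $\mu\ge0$, the color changes across each edge $e$ independently with probability $\frac12(1-e^{-\mu\ell_e})$.

In the *generalized* model, $\mu$ is drawn from a distribution $\vartheta$ on $[0,\infty)$ that is not concentrated at $0$. The resulting distribution of leaf colorations is the *sequence spectrum*. The *rate classes* of $\vartheta$ are the points of its support. There may be infinitely many, and invariable sites count as one class.

Put $M(x)=\int e^{-\mu x}\,d\vartheta(\mu)$, a strictly decreasing function on $[0,\infty)$. The product of the colors on an even set $X$ is $-1$ exactly when an odd number of changes occur on $P(T,X)$. Its expectation is therefore $M(\ell(X))$. For a set of odd size the expectation is $0$, and together these expectations determine the spectrum. Thus $(T,\vartheta)$ and $(T',\vartheta')$ have the same spectrum if and only if
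$$M(\ell(X))=M'(\ell'(X))\quad\text{for all even sets }X. \tag{1}$$
This is the description given by Hendy (1989) and Steel *et al.* (1994). In particular, trees with the same spectrum are ordered equivalently.

The even sets form a vector space over $\mathbb F_2$ under symmetric difference, written $+$. Let $e(X)$ be $1$ if $e\in P(T,X)$ and $0$ otherwise. Modulo 2, this is a linear form in $X$. We say that $X$ and $Y$ are *separated* in $T$ if $P(T,X)\cap P(T,Y)=\varnothing$. The function $\ell$ is additive on pairwise separated sets.

We use two classical facts.

- A weighted tree is determined by the distances between its leaves (Buneman, 1971).
- A nontrivial real linear combination of $s$ functions $x\mapsto e^{-\mu x}$, with distinct real $\mu$, has at most $s-1$ real zeros, counted with multiplicity. Consequently, for $\mu_1<\dots<\mu_s$ and $x_1<\dots<x_s$, the determinant of $[e^{-\mu_ax_i}]$ is nonzero and its sign depends only on $s$ (see Karlin and Studden, 1966).

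The next theorem converts distinct values of $\ell$ into rate classes. Its proof is the standard matrix pencil argument for three-way arrays (Leurgans, Ross and Abel, 1993). Uniqueness for such arrays also underlies the work of Rhodes and Sullivant (2012), and pencil arguments of this kind are familiar for mixtures of product distributions. The second fact above is what removes any genericity assumption here.

**Theorem 2.** *Suppose $(T,\vartheta)$ and $(T',\vartheta')$ have the same spectrum and different topologies. Let $\mathcal U,\mathcal V$ be families of even sets, each containing $\varnothing$, and let $Z$ be a nonempty even set. Suppose $X,Y,Z$ are pairwise separated in both trees whenever $X\in\mathcal U$ and $Y\in\mathcal V$. If $\ell$ takes at least $K$ values on each of $\mathcal U$ and $\mathcal V$, then $\vartheta$ has at least $K$ rate classes.*

**Proof:** Suppose $\vartheta$ has $k<K$ classes. Choose members of $\mathcal U$ with lengths $0=x_1<\dots<x_{k+1}$, and members of $\mathcal V$ with lengths $0=y_1<\dots<y_{k+1}$. Put $z=\ell(Z)>0$. Use primes for the corresponding lengths in $T'$, which satisfy the same inequalities. By (1),
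$$M(x_i+y_j)=M'(x_i'+y_j'),\qquad M(x_i+y_j+z)=M'(x_i'+y_j'+z'). \tag{2}$$

The integral form of the Cauchy–Binet formula gives
$$\det[M(x_i+y_j)]_{i,j\le s}=\int_{\mu_1<\dots<\mu_s}\det[e^{-\mu_ax_i}]\,\det[e^{-\mu_ay_j}]\;d\vartheta(\mu_1)\cdots d\vartheta(\mu_s).$$
The integrand is positive, so this determinant is nonzero exactly when $\vartheta$ has at least $s$ classes. The same holds for $\vartheta'$. Taking $s=k$ and $s=k+1$ shows that $\vartheta'$ also has exactly $k$ classes.

Let $\vartheta$ have rates $\mu_1<\dots<\mu_k$ and probability vector $w$. Define $k\times k$ matrices
$$A=[e^{-\mu_ax_i}]_{i,a},\quad B=[e^{-\mu_ay_j}]_{j,a},\quad W=\operatorname{diag}(w),\quad D=\operatorname{diag}(e^{-\mu_az}),$$
and similarly for $\vartheta'$. All are invertible, and (2) says that
$$AWB^{\mathsf T}=A'W'B'^{\mathsf T},\qquad ADWB^{\mathsf T}=A'D'W'B'^{\mathsf T}.$$
Hence $ADA^{-1}=A'D'A'^{-1}$. Both $D$ and $D'$ have strictly decreasing diagonals, so $D=D'$. The columns of $A$ and $A'$ are eigenvectors for the same simple eigenvalues and have first entry $1$, so $A=A'$. The first column of $AWB^{\mathsf T}$ is $Aw$, so $w=w'$.

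It follows that $M'(x)=M(xz/z')$. By (1), $\ell'$ is proportional to $\ell$. The trees therefore have the same topology, a contradiction. ∎

## NUMBERS OF RATE CLASSES

Given $(T,\vartheta)$, call an edge of $T$ *hidden* if it is missing from some binary tree that produces the same spectrum, with some positive edge lengths and some rate distribution. Different hidden edges may be missing from different trees. The edges that are not hidden form the strict consensus of all the binary trees that fit the spectrum exactly.

**Theorem 3.** *Assume the generalized Cavender–Farris model on binary trees with $n$ leaves and positive edge lengths.*

*(1) There is an absolute constant $c>0$ such that, if $(T,\vartheta)$ has $h\ge1$ hidden edges, then $\vartheta$ has at least $cn2^{ch}$ rate classes.*

*(2) Let $S$ be obtained from a binary tree by contracting any $h\ge1$ internal edges. The binary trees refining $S$ can all be given the same spectrum, each using at most $\min\{n8^h,\ 2^{n-2}+1\}$ rate classes. The length of an edge can be taken to depend only on its split.*

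*(3) Suppose $n\ge5$ and every binary tree $T$ has been given edge lengths and a distribution $\vartheta_T$, so that all the spectra coincide. Then:*

- *(i) every $\vartheta_T$ has at least $2^{(n-5)/3}$ classes, and some $\vartheta_T$ has at least $2^{\lfloor n/2\rfloor-2}$;*
- *(ii) if the length of an edge depends only on its split, then some $\vartheta_T$ has more than $2^{n-6}$ classes.*

**Remarks:** In part (2), each contracted edge is hidden. Hence, for $k\ge8n$, the greatest number of edges that can be hidden with at most $k$ classes is of exact order $\min\{n,\log(k/n)\}$.

Parts (1) and (2) also apply to each particular pair of binary trees. If $d\ge1$ splits of one are missing from the other, then the least number of classes with which they can share a spectrum lies between $cn2^{cd}$ and $n8^d$. Thus the cost is governed by the Robinson–Foulds distance, and can be exponential for trees that are a single subtree move apart. For instance, moving one leaf from one end of a caterpillar to the other gives $d=n-3$.

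The construction of Steel *et al.* satisfies the hypothesis of (3)(ii). Taking $S$ to be the star in part (2) shows that the order $2^n$ is then exact.

Parts (1) and (3)(i) carry over to the generalized Kimura 3ST model with positive substitution rates. Indeed, recording only purine or pyrimidine gives a Cavender–Farris process with the same $\vartheta$.

We have not optimized $c$. The value obtained below is very small, so part (1) is a statement about order of growth.

**Proof:** For part (1), we may assume that $\vartheta$ has finitely many classes, say $k$. Apply Theorem 1, with $\mathcal R$ the collection of all weighted trees that can produce the given spectrum. Fix $T'\in\mathcal R$ whose topology differs from that of $T$, and put $\varepsilon=10^{-5}$.

The paths of the $Z_i$ may overlap in $T'$. We claim that their span nevertheless contains three subspaces $U_1,U_2,U_3$, each of dimension at least
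$$m/1122-1\ \ge\ \varepsilon h-1, \tag{3}$$
such that members of different subspaces are separated in both trees.

If $m\le1122$, take zero subspaces. Otherwise put $s=\lceil m/16\rceil$, mark the $2m$ leaves of the $Z_i$, and root $T'$ at the midpoint of an edge. Repeatedly choose a lowest vertex with at least $s$ ungrouped marked leaves below it, and make these leaves a group. Any leaves remaining at the end form one more group. There are at most $33$ groups, each of size at most $2s-2<m/8$. Their spanning subtrees in $T'$ are edge-disjoint, since no later group has a leaf below a previously chosen vertex.

The *type* of $Z_i$ is the set of one or two groups that it meets. There are at most $561$ types. Select a most frequent type, remove from consideration all pairs meeting its groups, and repeat twice. Each step removes fewer than $m/4$ pairs. So each selected type contains at least $(m/2)/561$ pairs, and the three types involve different groups.

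Let $U_a$ consist of the unions of an even number of pairs of the $a$th selected type. Such a union meets each group of that type in an even set, so its edges in $T'$ lie within the subtrees of those groups. This gives separation in $T'$. Separation in $T$ holds because the paths of the $Z_i$ are edge-disjoint there. The claim follows.

Suppose first that $n\ge120h$, so that $r\ge n/8$. Put $j=\lfloor(r-1)/2\rfloor$ and $Z=F_r$, and let
$$\mathcal U=\{X+F_1+\dots+F_i:\ X\in U_1,\ 0\le i\le j\},$$
$$\mathcal V=\{X+F_{j+1}+\dots+F_{j+i}:\ X\in U_2,\ 0\le i\le j\}.$$
By Theorem 1(i), a set separated from $F_i$ in $T$ is also separated from it in $T'$. So the separation hypothesis of Theorem 2 holds.

By Theorem 1(ii), the length of a member of $\mathcal U$ determines $X$. It then determines $i$, since the length increases strictly with $i$. Thus $\ell$ is injective on $\mathcal U$, and likewise on $\mathcal V$. Since $j+1\ge r/2\ge n/16$, Theorem 2 and (3) give $k\ge n2^{\varepsilon h}/32$.

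Suppose next that $n<120h$. Then $k\ge2^{\varepsilon h-1}$. This is trivial if $\varepsilon h\le1$. Otherwise it follows from Theorem 2, applied to $U_1$, $U_2$ and a nonempty $Z\in U_3$.

In both cases
$$k\ \ge\ \frac{n\,2^{\varepsilon h}}{240\,h}.$$
Since $2^{\varepsilon h/2}/h$ is bounded below by a positive constant for $h\ge1$, part (1) follows.

For part (2) we adapt the powers-of-two weighting of Steel *et al.*, using it only next to the unresolved vertices of $S$. A vertex formed by contracting $h_u\ge1$ edges has degree $h_u+3$. The forms $e(\cdot)$ of its incident edges sum to zero modulo 2, so they span a space of dimension at most $h_u+2\le3h_u$. Hence there are edges $e_0,\dots,e_{b-1}$ of $S$, with $b\le3h$, whose forms span all these spaces. Their span contains the form of every new edge in a refinement of $S$.

In each binary refinement $T$, give $e_i$ length $2^i$, the other edges of $S$ length $2^b$, and the $h$ new edges length $1/n$. Then
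$$\ell_T(X)=a(X)+\varphi_T(X),\qquad 0\le\varphi_T(X)<1,$$
where the integer $a(X)$ is the contribution of the edges of $S$. The residue of $a(X)$ modulo $2^b$ determines every $e_i(X)$, and hence $\varphi_T(X)$. So each $\ell_T(X)$ is a strictly increasing function of $a(X)$. The refinements are therefore ordered equivalently, and each $\ell_T$ takes the same number $v$ of values, where
$$v\le\min\{(2n-3)8^h,\ 2^{n-1}\}.$$

Theorem 1 of Steel *et al.* (1994) states the following. Given finitely many strictly increasing sequences in $(0,1)$, all of the same length, there are nonconstant polynomials, one for each sequence and each with nonnegative coefficients summing to $1$, that map the sequences termwise to a common sequence.

Apply this to the $v-1$ distinct numbers $e^{-\ell_T(X)}$, $X\ne\varnothing$, for each $T$. Read the coefficient of $x^j$ as the probability of rate $j$. We obtain finitely supported distributions for which (1) holds between any two refinements.

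It remains to reduce the supports, which we do by the usual argument for Tchebycheff systems (Karlin and Studden, 1966). Fix $T$, let $0=x_0<\dots<x_{v-1}$ be the values of $\ell_T$, and choose $x_v>x_{v-1}$. Let $[0,\beta]$ contain the support of the distribution, and consider the compact convex hull of the curve
$$\mu\mapsto(e^{-\mu x_1},\dots,e^{-\mu x_v}),\qquad 0\le\mu\le\beta.$$
Among its points whose first $v-1$ coordinates are $M(x_1),\dots,M(x_{v-1})$, take one with the largest last coordinate. Writing it as a convex combination of points of the curve gives a new rate distribution with the same spectrum.

The chosen point lies on a supporting hyperplane. So the new rates are zeros of a nontrivial sum $\sum_{i=0}^{v}c_ie^{-\mu x_i}$ that is nonnegative on $[0,\beta]$. This sum has at most $v$ zeros counted with multiplicity, and those in $(0,\beta)$ are at least double. Hence there are at most $v/2+1$ rates, which proves part (2).

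For part (3), we first show that, for any two leaves $y,y'$,
$$\text{each }\ell_T\text{ is injective on the even sets avoiding }y\text{ and }y'. \tag{4}$$
Suppose distinct such sets $X,X'$ have equal length in one tree, and hence in all trees. We may choose $z\in X\setminus X'$, after interchanging the sets if necessary. Put $Y=\{y,y'\}$.

In a tree where $Y$ is a cherry (two leaves with a common neighbor), $X+Y$ and $X'+Y$ have equal length. They therefore have equal length in all trees. Now take a tree with an edge $f$ cutting off $\{y,z\}$ and an edge cutting off $\{y,z,y'\}$. The path of $Y$ consists of $f$ and two pendant edges, and $f(X)=1$, $f(X')=0$. In this tree $\ell(X+Y)-\ell(X'+Y)=-2\ell_f\ne0$, a contradiction. This proves (4).

For (i), choose a cherry $Z$ of $T$ and delete it. The resulting binary tree on $n-2$ leaves has a split $A|B$ with $|A|,|B|\ge(n-2)/3$. (Take the largest branch at an internal vertex none of whose branches contains more than half the leaves.) Obtain $T'\ne T$ by reattaching the cherry to a different edge.

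Even subsets of $A$, even subsets of $B$, and $Z$ are pairwise separated in both trees. By (4) and Theorem 2, $\vartheta_T$ has at least $2^{\min(|A|,|B|)-1}$ classes. This gives the first bound. The second follows by choosing $T$, $Z$ and $A|B$ with $\min(|A|,|B|)=\lfloor n/2\rfloor-1$.

For (ii), take trees $T,T'$ that differ only in one split, say $e$ in $T$ and $e'$ in $T'$. At least $2^{n-5}$ even subsets $X$ of $\{1,\dots,n-2\}$ satisfy $e(X)=e'(X)=0$. For these sets $\ell(X)=\ell'(X)$, and the values are distinct by (4). So $M-M'$ has at least $2^{n-5}$ zeros.

The function $M-M'$ is not identically zero, since otherwise (1) would give $\ell=\ell'$. Hence the two distributions together have more than $2^{n-5}$ classes. This completes the proof of Theorem 3. ∎

**Open problem:** With unrestricted positive edge lengths, is the number of classes needed for all binary trees to share a spectrum $2^{(1-o(1))n}$? Theorem 2 cannot give an exponent above $n/2$, since it uses two separated families. It would also be interesting to extend Theorem 3(1) to competing trees that are not binary.

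## APPENDIX

*Proof of Theorem 1.*

In a binary tree, two leaf-to-leaf paths share a vertex if and only if they share an edge. In that case we say that they *meet*.

Call a vertex of $T$ *disputed* if it is an end of one of the $h$ missing edges. Disputed vertices are internal, and there are between $h+1$ and $2h$ of them. A *tripod* at an internal vertex $u$ consists of three paths from $u$ to leaves, one in each branch at $u$.

**Definition.** A pair of leaves $Z$ is *exposed* if there are a tree $T'\in\mathcal R$ and a pair $Y$ such that $Y$ and $Z$ are separated in $T$ but not in $T'$.

We first find many exposed pairs, and then show that each of them prevents ties.

**Lemma 1.** *Among the three leaves of any tripod at a disputed vertex, some pair is exposed.*

**Proof:** Let $A_1,A_2,A_3$ be the leaf sets of the branches at the vertex, and let $a_i\in A_i$ be the leaves of the tripod. Choose $T'\in\mathcal R$ lacking one of the three edges at the vertex. Let $A_i'\ni a_i$ be the leaf sets of the branches at the median of $a_1,a_2,a_3$ in $T'$.

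The two partitions differ, so we may suppose there is a leaf $x\in A_1\setminus A_1'$. The paths of $\{a_1,x\}$ and $\{a_2,a_3\}$ meet in $T'$ but not in $T$. ∎

**Lemma 2.** *If $q$ internal vertices of a binary tree are marked, then there are at least $q/4$ vertex-disjoint tripods at marked vertices.*

**Proof:** We use induction, the case $q\le4$ being clear. Otherwise root the tree at a leaf, and let $u$ be a deepest marked vertex. Since $q>4$, its parent $u_1$ and grandparent $u_2$ are internal.

The subtree rooted at $u_1$ contains a tripod at $u$. It contains at most three marked vertices, since none is deeper than $u$. Delete this subtree, together with the edge above it, and suppress $u_2$. At least $q-4$ marked vertices remain. Disjoint tripods in the smaller tree give disjoint tripods in the original tree that avoid the deleted subtree. ∎

**Lemma 3.** *Let $\mathcal P$ be a collection of pairs whose paths in $T$ are disjoint, and let $Z\in\mathcal P$ be exposed. There is a set $J(Z)\subseteq\mathcal P\setminus\{Z\}$ of at most ten pairs with the following property. If $X$ and $X'$ are unions of pairs from $\mathcal P\setminus J(Z)$, and $X$ contains $Z$ while $X'$ does not, then $\ell(X)\ne\ell(X')$.*

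**Proof:** Write $Z=\{z,w\}$, and let $T'$ be a tree that exposes it. Call any pair of leaves *free* if it is separated from $Z$ in $T$. All members of $\mathcal P\setminus\{Z\}$ are free.

*A path in $T'$.* Let $\Phi$ be the union of the paths in $T'$ of all free pairs. It contains neither $z$ nor $w$, but it meets the path from $z$ to $w$. Let $p$ be the first vertex of that path lying in $\Phi$. The edge by which the path reaches $p$ is not in $\Phi$. So the other two edges at $p$ are in $\Phi$, and exactly one of them belongs to $P(T',Z)$.

Extend these two edges to a maximal path $Q$ in $\Phi$ whose interior vertices have degree two in $\Phi$. Each end of $Q$ is either a leaf of $T'$ or has degree three in $\Phi$. We have:

(a) the path in $T'$ of a free pair contains all or none of the edges of $Q$;

(b) the edge sets $Q_1=Q\cap P(T',Z)$ and $Q_0=Q\setminus P(T',Z)$ are both nonempty.

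*Choice of $J(Z)$.* Consider one edge of $Q$, together with the edges outside $Q$ that are incident with its ends. These are at most five edges, all in $\Phi$. For each such edge $f$, choose a free pair $Y_f$ whose path in $T'$ contains $f$. Subject to this, choose it so that its path in $T$ meets as few paths of $\mathcal P$ as possible.

We claim that it meets at most two. Otherwise write $Y_f=\{y,y'\}$, and list the paths of $\mathcal P$ in the order in which they are met from $y$ to $y'$. Let $x$ be a leaf of a path that is neither first nor last.

The paths in $T$ of $\{y,x\}$ and $\{x,y'\}$ lie in the union of that path and the path of $Y_f$, so both pairs are free. The first misses the last path in the list, and the second misses the first. Since $\{y,x\}+\{x,y'\}=Y_f$, one of the two has $f$ on its path in $T'$. This contradicts minimality.

Let $J(Z)$ consist of the pairs of $\mathcal P$ whose paths in $T$ meet that of some $Y_f$. There are at most ten.

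*Consequences of a tie.* Let $X,X'$ be as in the statement, and suppose $\ell(X)=\ell(X')$. Then also $\ell'(X)=\ell'(X')$. For an edge $e$ of either tree put $s_e=e(X)-e(X')\in\{0,\pm1\}$, and for an even set $Y$ put
$$g(Y)=\sum_{e\in P(T,Y)}s_e\ell_e,\qquad g'(Y)=\sum_{e\in P(T',Y)}s_e\ell'_e .$$
We have $\ell(X+Y)-\ell(X'+Y)=-2g(Y)$, and similarly in $T'$. As the trees are ordered equivalently,
$$g(Y)\text{ and }g'(Y)\text{ have the same sign for every even set }Y. \tag{5}$$

Let $\mathcal N$ be the span of the $Y_f$, let $L$ be the set of their leaves, and let $R$ be the union of their paths in $T'$. By (a), one of these paths contains $Q$. The others touch its ends, so $R$ is connected. Hence $P(T',Y)\subseteq R$ for every even $Y\subseteq L$.

Each edge of $R$ is a nonzero linear form on $\mathcal N$, so it takes the value $1$ on exactly half of any coset of $\mathcal N$. For even $Y\subseteq L$, the mean of $g'$ on $Y+\mathcal N$ is therefore
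$$\tfrac12\sum_{e\in R}s_e\ell'_e, \tag{6}$$
which does not depend on $Y$.

By the choice of $J(Z)$, each $Y_f$ is separated in $T$ from both $X$ and $X'$. So $g$ is constant on every coset of $\mathcal N$, and is zero on $\mathcal N$ itself. By (5), $g'$ is zero on $\mathcal N$, and so the quantity (6) is zero.

Again by (5), $g'$ has constant sign on each coset. A function with constant sign and mean zero vanishes. Hence
$$g'(Y)=0\quad\text{for every even }Y\subseteq L. \tag{7}$$

*The contradiction.* If the first end of $Q$ is internal, choose $a,b\in L$, one beyond each of the two edges leaving $Q$ there. These exist because each of those edges lies on the path of some $Y_f$. If that end is a leaf, it belongs to $L$, and we take both $a$ and $b$ to be that leaf. Choose $c,d$ in the same way at the other end.

Write $ac$ for $\{a\}+\{c\}$, and similarly for the other pairs, so that $aa=\varnothing$. In the following combination every edge outside $Q$ cancels, and (7) gives
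$$0=g'(ac)+g'(bd)-g'(ab)-g'(cd)=2\sum_{e\in Q}s_e\ell'_e. \tag{8}$$

Both $X+Z$ and $X'$ are sums of free pairs. By (a), $e(X+Z)$ and $e(X')$ take constant values $\sigma,\sigma'\in\{0,1\}$ as $e$ runs over $Q$. Thus
$$s_e=\sigma-\sigma'\ \text{ on }Q_0,\qquad s_e=1-\sigma-\sigma'\ \text{ on }Q_1.$$
Exactly one of these two numbers is zero. By (b) and the positivity of the edge lengths, the sum in (8) is nonzero, a contradiction. ∎

We now assemble the pairs required by Theorem 1. By Lemma 2, there are $m_0=\lceil h/4\rceil\le h$ disjoint tripods at disputed vertices. Shorten each leg that is not a single edge: stop at the first vertex after the center that is adjacent to a leaf, and finish at that leaf. The tripods remain disjoint.

By Lemma 1, we obtain $m_0$ exposed pairs with disjoint paths. Each of these paths contains at most three internal vertices adjacent to leaves.

Next, call a pair *short* if its path in $T$ has at most three edges. Collections of close pairs were used for other purposes by Steel and Székely (2006) and Mossel and Roch (2013). We need at least $n/4$ short pairs with disjoint paths.

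To find them, let $T$ have $t$ cherries. The neighbors of the other $n-2t$ leaves form at most $2t-3$ paths. Matching consecutive vertices along these paths gives at least $n/2-2t$ short pairs. With the cherries, this makes at least $\max\{t,\ n/2-t\}\ge n/4$.

Discard the short pairs whose paths contain a disputed vertex or meet the path of one of the $m_0$ exposed pairs. Every internal vertex on a short path is adjacent to a leaf, so at most $2h+3m_0$ pairs are discarded. Let $\mathcal P$ consist of the $m_0$ exposed pairs and the remaining short pairs, and apply Lemma 3 to each of the $m_0$ exposed pairs.

Form a graph on these $m_0$ pairs, joining $Z$ and $\tilde Z$ if $\tilde Z\in J(Z)$ or $Z\in J(\tilde Z)$. Every subgraph has average degree at most $20$, so the graph is $21$-colorable. Let $Z_1,\dots,Z_m$ be a largest color class. Then $m\ge m_0/21\ge h/84$.

Let $F_1,\dots,F_r$ be the remaining short pairs that lie in no $J(Z_i)$. Then
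$$r\ge n/4-2h-3m_0-10m\ge n/4-15h.$$
None of the retained pairs lies in any $J(Z_i)$, so Lemma 3 gives (ii).

Finally, every internal vertex on the path of $F_j$ is undisputed. Its three splits therefore occur in each $T'\in\mathcal R$. They meet at a vertex of $T'$, because they cut off three sets that partition the leaves. So the splits in $P(T,F_j)$ form a path in $T'$ joining the two leaves of $F_j$. This gives (i), and completes the proof of Theorem 1. ∎
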